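# Entrainment of up and down states beyond phase reduction: the Lyapunov exponent of a noisy relaxation oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common noise can entrain the up and down states of uncoupled neural populations. Phase reduction cannot give the rate of entrainment in the limit of slow adaptation, because the phase sensitivity function becomes discontinuous. We compute the limiting Lyapunov exponent directly, for a class of dissipative planar relaxation oscillators with two regular folds. The timescale ratio $\tau$ tends to infinity, and the additive white noise has amplitude of order $\tau^{-1/2}$ in the fast variable and $\tau^{-5/6}$ in the slow one. Each jump contributes $\mathbb E\ln|((1+r)K-1)/r|$ to the exponent per cycle. Here $r$ is the ratio of the slow speeds after and before the jump, and the law of $K$ depends only on the rescaled noise. For noise in the fast variable alone, $1/K$ is gamma distributed, and a jump is contracting at every noise level if and only if $r\ge1$. In an adapting population with a sigmoidal firing rate and adaptation stronger than recurrent excitation, a negative exponent implies almost sure entrainment. With either kind of noise alone, the limiting exponent of this model is negative at low and at high noise levels. For some parameters with brief up states it is positive in between.

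## 1 Introduction

During slow wave sleep and anesthesia, cortical networks alternate between an active up state and a quiet down state (Steriade et al. 1993). Recurrent excitation combined with slow adaptation can generate this rhythm (Compte et al. 2003). The switches are closely aligned across distant sites (Volgushev et al. 2006), and McCleney and Kilpatrick (2015) proposed shared noise as the cause. They reduced an adapting rate model to a phase oscillator and applied the formula of Teramae and Tanaka (2004). In that formula, the Lyapunov exponent is a negative multiple of $\int Z'(\theta)^2d\theta$, where $Z$ is the phase sensitivity function.

Sharply separated up and down states require the adaptation time $\tau$ to be large. As $\tau\to\infty$, however, $Z$ develops jumps (Izhikevich 2000). McCleney and Kilpatrick point out that their singular approximation of $Z$ lacks the continuity their argument needs. This leaves open whether, and how fast, common noise entrains the populations in the regime the model was built to describe.

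Negativity cannot be taken for granted outside phase reduction. Goldobin and Pikovsky (2005) and Lin and Young (2008) observed positive exponents numerically in oscillators with shear. Proofs exist for a linear shear flow (Engel et al. 2019) and for the Hopf normal form (Chemnitz and Engel 2023; Baxendale 2023). For fast-slow systems, passage through a single fold has been analyzed with noise in the fast variable (Berglund and Gentz 2006) and, perturbatively, in the slow variable (Bergeot et al. 2025). Those studies identify the noise scales used here, but they concern individual paths and not the separation of nearby paths.

In this paper we find the limit of the Lyapunov exponent at these noise scales, for planar relaxation oscillators satisfying hypotheses (H1)–(H3) below. Apart from the period and the rescaled noise levels, the oscillator enters only through the ratio of slow speeds across each jump. This ratio is familiar from fast threshold modulation (Somers and Kopell 1993). For noise in the fast variable the limit is an explicit integral. We know of no earlier formula of this kind.

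Section 2 gives the models and states the formula. Section 3 follows a trajectory to a fold, and Section 4 finds the law of the sensitivity of the switching time. Section 5 carries a perturbation across the jump. These pieces are joined in Section 6. In Section 7 we study the sign of the exponent and return to the neural population.

## 2 Adapting populations and relaxation oscillators: models and main results

**Population model.** The firing rate $u$ and adaptation $a$ in McCleney and Kilpatrick (2015) obey
$$
du=[-u+H_\gamma(\alpha u-a+I)]\,dt+\sigma_u\,dW_1,\qquad da=\tau^{-1}(\phi u-a)\,dt+\sigma_a\,dW_2, \tag{1}
$$
where $H_\gamma(x)=1/(1+e^{-\gamma x})$, the parameters $\alpha,\gamma,\phi$ are positive, and $W_1,W_2$ are independent Brownian motions. We set
$$
\varepsilon=1/\tau,\qquad \sigma_u=\sigma_1\tau^{-1/2},\qquad \sigma_a=\sigma_2\tau^{-5/6},
$$
with $\sigma_1,\sigma_2\ge0$ fixed and not both zero. We call the two terms *activity noise* and *adaptation noise*.

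**General oscillator.** When time is measured in units of $\tau$, (1) is an instance of
$$
du=\varepsilon^{-1}F(u,a)\,dt+\sigma_1dW_1,\qquad da=G(u,a)\,dt+\varepsilon^{1/3}\sigma_2\,dW_2. \tag{2}
$$
Write $z=(u,a)$. We assume that $F$ and $G$ are smooth and satisfy the following conditions.

- **(H1)** $F_a<0<G_u$. The set $F=0$ is a graph $a=N(u)$ over an open interval, with $N\to+\infty$ at the left end and $N\to-\infty$ at the right end. The function $N$ has exactly two critical points $u_2<u_1$, both nondegenerate.
- **(H2)** $G>0$ on the up branch $u\ge u_1$ of this graph, and $G<0$ on the down branch $u\le u_2$.
- **(H3)** There are $M,C,c>0$ with $MuF+aG\le C-c|z|^2$ and $|DF|+|DG|\le C(1+|z|^2)$.

Put $a_i=N(u_i)$. The population model satisfies these conditions when
$$
\alpha\gamma>4,\qquad \phi u_1>a_1,\qquad \phi u_2<a_2. \tag{3}
$$
So does the FitzHugh–Nagumo model $F=u-u^3/3-a$, $G=u+c_1-c_2a$ with $c_2>0$, whenever (H2) holds.

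**Singular periodic solution.** At $\varepsilon=0$ the state moves along a branch to the fold $(u_i,a_i)$. It then jumps at constant $a$ to a landing point on the other branch. Let $v_i$ be the value of $|G|$ at fold $i$, and $w_i$ its value at the landing point of that jump. Let $T_i$ be the duration of the slow segment ending at fold $i$. Define
$$
r_i=w_i/v_i,\qquad T=T_1+T_2 .
$$
With $A_i=|F_{uu}|/2$ and $B_i=|F_a|$ evaluated at fold $i$, the effective noise there is
$$
s^{(i)}=\Big(\sigma_1\big(A_i/(B_iv_i)\big)^{1/2},\ \ \sigma_2(A_iB_i)^{1/6}v_i^{-5/6}\Big). \tag{4}
$$

**Two populations with common noise.** An infinitesimal difference $\xi=(p,q)$ between two copies of (2) satisfies
$$
\varepsilon\dot p=F_up+F_aq,\qquad \dot q=G_up+G_aq. \tag{5}
$$
By (H3), the generator $\mathcal L$ of (2) and the function $V=M\varepsilon u^2+a^2$ obey
$$
\mathcal LV\le C-c|z|^2 \tag{6}
$$
uniformly in $\varepsilon\le1$. Hence ergodic stationary laws exist, and their second moments are uniformly bounded. Choose any such law, and let $\Phi_t$ be the propagator of (5) along the stationary solution. By Furstenberg and Kesten (1960), $t^{-1}\ln\|\Phi_t\|$ converges almost surely and in mean to a constant $\lambda_\varepsilon$. In the time units of (1), the exponent is $\lambda_\varepsilon/\tau$.

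**Fold model.** For $s=(s_1,s_2)$, consider
$$
dx=(x^2+y)\,dt+s_1dW_1,\qquad dy=dt+s_2dW_2,\qquad dk=(2xk+1)\,dt. \tag{7}
$$
The variable $x$ blows up at a finite time $t_*$. Put $K=\lim_{t\uparrow t_*}k/x^2$. When $k(0)=0$, this is the advance of the switching time per unit displacement of $y$. We show in Section 4 that, from the initial point $(-\sqrt n,-n,0)$, the law of $K$ converges as $n\to\infty$. Let $K_s$ have the limiting law, and define
$$
L(r,s)=\mathbb E\ln\left|\frac{(1+r)K_s-1}{r}\right| .
$$

**Theorem 1.** *Assume (H1)–(H3) and fix $(\sigma_1,\sigma_2)\neq(0,0)$. For any choice of ergodic stationary laws,*
$$
\lim_{\varepsilon\to0}\lambda_\varepsilon=\Lambda:=\frac{L(r_1,s^{(1)})+L(r_2,s^{(2)})}{T},
$$
*and $\Lambda$ is finite.*

**Theorem 2.** *If $s=(s_1,0)$ with $s_1>0$, then $1/K_s$ has the gamma law with shape $\nu+1$ and rate $\nu$, where $\nu=2/s_1^2$. Thus, when $\sigma_2=0$,*
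$$
\Lambda=\frac1T\sum_{i=1}^2\frac{\nu_i^{\nu_i+1}}{\Gamma(\nu_i+1)}\int_0^\infty\ln\left|\frac{1+r_i-Y}{r_iY}\right|Y^{\nu_i}e^{-\nu_iY}\,dY,\qquad \nu_i=\frac{2B_iv_i}{A_i\sigma_1^2}.
$$

## 3 Approach to a fold

**Local coordinates.** Fix a fold, omit its index on $A,B,v,r,s$, and let $\vartheta=(ABv)^{-1/3}$. Use $\mp A\vartheta(u-u_i)$, $\pm(a-a_i)/(v\vartheta)$ and $t/\vartheta$ as new variables $u,a,t$, with the upper signs for $i=1$. The system keeps the form (2), with $s$ in place of $(\sigma_1,\sigma_2)$, and now
$$
F=u^2+a+O(|u|^3+|ua|+a^2),\qquad G(0,0)=1 .
$$
The incoming branch is a graph $u=U(a)$ over $a\le0$. The landing point is $(u^*,0)$, where
$$
F(u,0)>0\ \text{ for }0<u<u^*,\qquad F_u(u^*,0)<0,\qquad G(u^*,0)=-r .
$$

Next put $\eta=\varepsilon^{1/3}$, $u=\eta x$ and $a=\eta^2y$, and measure time in units of $\eta^2$. Then
$$
dx=f\,dt+s_1dW_1,\qquad dy=g\,dt+s_2dW_2, \tag{8}
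$$
where $f=\eta^{-2}F(\eta x,\eta^2y)$ and $g=G(\eta x,\eta^2y)$. A tangent vector $(P,Q)$ and its slope $k=P/Q$ satisfy
$$
\dot P=f_xP+f_yQ,\qquad \dot Q=g_xP+g_yQ,\qquad \dot k=f_xk+f_y-g_xk^2-g_yk .
$$
While $(u,a)$ is bounded,
$$
f_y,f_{xx}=O(1),\qquad f_{xy},g_x=O(\eta),\qquad g_y,g_{xx}=O(\eta^2),\qquad g_{xy}=O(\eta^3).
$$

Throughout, $R$ is a large parameter with $R\le\eta^{-1/30}$. For the fold model (7) there is no upper bound on $R$. We call an event *likely* if, for every $j$, it fails with probability at most $C_jR^{-j}$, uniformly in $\eta$, $R$ and the stated initial data. The notation $O(m^{-\infty})$ means $O(m^{-j})$ for every $j$, and $O(\varepsilon^\infty)$ is defined similarly.

For $|x|,|y|\le10R$ we have
$$
f=x^2+y+O(\eta R^3),\qquad g=1+\eta G_u(0,0)x+O(\eta^2R^2), \tag{9}
$$
with the same bounds on three derivatives of the remainders. Thus (7) is the case $\eta=0$.

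Write the incoming branch as $x=h(y)$, and set $\bar G(a)=G(U(a),a)$.

**Lemma 1.** *Start (8) at $y=-n$ with $|x-h(y)|\le1$, where $2R\le n\le C\eta^{-2}$. The following statements hold on a likely event.*

*(a) The variable $y$ reaches $-R$ within time $O(n)$. Until then $|x-h(y)|\le2$, and on arrival $|x-h(y)|\le1/2$.*

*(b) If $|k|\le1$ initially, then $|k|\le2$ throughout, and $|k|\le1/2$ on arrival.*

*(c) Suppose $-\eta^2n\to a_0<0$ as $\eta\to0$. Then $\eta^2$ times the elapsed time tends to $\int_{a_0}^0da/\bar G$. If $|k|\le1$ initially, $Q$ is multiplied by $1/\bar G(a_0)+o(1)$. Both limits are uniform in $R$.*

*Parts (a) and (b) also hold for (7), with $h(y)=-\sqrt{-y}$ and any $n\ge2R$.*

*Proof.* Divide the passage into blocks at the hitting times of the levels $y=-2^jR$, for $j\ge0$ with $2^jR\le n/2$. Consider a block starting at $y=-m^2$, and restart the clock. Except with probability $O(m^{-\infty})$,
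$$
|W(t)-W(t')|\le m^{1/4}\max(|t-t'|,1/m)^{1/2}\qquad(0\le t,t'\le Cm^2). \tag{10}
$$
It is therefore likely that (10) holds in every block.

Put $\zeta=x-h(y)$. While $|\zeta|\le2$ we have $g\asymp1$, so $y$ stays in $[-2m^2,-m^2/4]$ and the block lasts a time comparable to $m^2$. In this region $-f_x\asymp m$, $h'=O(m^{-1})$ and $h''=O(m^{-3})$. In particular, $f=-\mu(t)\zeta$ with $\mu\asymp m$.

Over a time window of length $1/m$, the noise and $y$ vary by $O(m^{-1/4})$. So $\zeta$ contracts by a fixed factor in each window, up to an error $O(m^{-1/4})$. Summing over windows gives
$$
|\zeta(t)|\le e^{-cmt}|\zeta(0)|+Cm^{-1/4}. \tag{11}
$$
This keeps $|\zeta|$ below 2 and proves (a).

Let $\kappa=k-h'(y)$. On the branch $f_xh'+f_y=0$, and also $\eta\le C/m$. Hence, while $|k|\le2$, we have $\dot k=-\mu_1(t)\kappa+O(1/m)$ with $\mu_1\asymp m$. The same argument gives
$$
|\kappa(t)|\le e^{-cmt}|\kappa(0)|+Cm^{-2},
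$$
which proves (b).

Finally,
$$
\frac{d}{dt}\ln|Q|=g_xk+g_y=\eta^2\bar G'(a)+O(\eta|\kappa|+\eta^2/m).
$$
The error integrates to $O(\eta)$ in each of the $O(\ln(1/\eta))$ blocks. Since $\bar G'=O(|a|^{-1/2})$, the blocks with $\eta m\le\delta$ contribute $O(\delta)$ in total to the main term. They contribute $O(\delta^2)$ to $\eta^2$ times the elapsed time. On the other blocks, $a$ converges uniformly to the solution of $\dot a=\bar G(a)$ in slow time. Along that solution $\bar G'(a)$ is the time derivative of $\ln\bar G(a)$. Letting $\delta\to0$ proves (c). ∎

**Lemma 2.** *Start (7) or (8) with $|x|\le R/2$ and $|y|\le R$. It is likely that $x$ reaches $R$ by time $4R$, with $x\ge-R$ and $|y|\le6R$ until then. During this passage $\ln|(P,Q)|$ changes by $O(R^2)$. For (7), it is also likely that $t_*\le4R$ and $|y(t_*)|\le6R$.*

*Proof.* It is likely that both noise terms stay below $R^{2/3}$ in absolute value up to time $4R$. By (9), we then have $y=y(0)+t+O(R^{2/3})$. Since $f>0$ for $-R\le x\le-R/2$, the path cannot reach $x=-R$. For $t\ge3R$ we have $f\ge R$, so it reaches $x=R$ by time $3R+3$. The Jacobian is $O(R)$ throughout.

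In (7), subtract from $x$ the noise increment accumulated after it reaches $R$. The result $\tilde x$ satisfies $\dot{\tilde x}\ge\tilde x^2/2$, so it blows up within one more unit of time. ∎

## 4 Impact of noise on the sensitivity of the switching time

The first equation of (7) is linearized by $x=-\psi'/\psi$, where
$$
d\psi'=-\psi\,(y\,dt+s_1dW_1),\qquad \psi(0)=1,\qquad \psi'(0)=-x(0).
$$
The time $t_*$ is the first zero of $\psi$, and this zero is simple. Since $(k\psi^2)'=\psi^2$,
$$
K=\frac{k(0)+\int_0^{t_*}\psi^2\,dt}{\psi'(t_*)^2}. \tag{12}
$$
Thus $t_*$ and $K$ depend continuously on the initial point and on the noise path. Define
$$
D_n=\{(x,y,k):\ |x+\sqrt n|\le1,\ y=-n,\ |k|\le1\}.
$$

**Proposition 3.** *As $n\to\infty$, the law of $K$ converges weakly to a probability law on $(0,\infty)$, uniformly over initial points in $D_n$. The limit satisfies $\mathbb EK_s\le1$. Moreover $K_0=1$, while $\mathbb P(K_s\le1/2)>0$ for $s\ne0$.*

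*Proof.* Fix a bounded continuous $\varphi$, and let $\Psi$ be $\mathbb E\varphi(K)$ as a function of the initial point. This function is continuous.

Two solutions started in $D_n$ with the same noise have the same $y$. On the event of Lemma 1, both have $x\le-1$ and $|k|\le2$ until they reach $D_R$. Their differences in $x$ and $k$ therefore decay exponentially, for a time that tends to infinity with $n$. Since $\Psi$ is uniformly continuous on $D_R$ and $R$ is arbitrary, the oscillation of $\Psi$ on $D_n$ tends to zero.

For $n\ge2R$, the Markov property places $\Psi(D_n)$ within $O(R^{-\infty})$ of the convex hull of $\Psi(D_R)$. So these values converge. Tightness follows from the compactness of $D_R$. If $k(0)=0$, then $k\ge0$ on arrival in $D_R$, and (12) shows that no mass accumulates at zero.

The same argument shows that $y(t_*)$ converges in law. Its mean converges as well, by the tail bounds of Lemmas 1 and 2. Now start from $(-\sqrt n,-n+\theta,0)$ with $0\le\theta\le1$. For $\chi=\partial_\theta\psi$ we have $(\chi'\psi-\chi\psi')'=-\psi^2$, which gives $\partial_\theta t_*=-K$. Wald's identity gives $\mathbb Et_*=\mathbb Ey(t_*)+n-\theta$. Hence $\int_0^1\mathbb EK\,d\theta\to1$, and Fatou's lemma yields $\mathbb EK_s\le1$.

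When $s=0$, the solution from $(-\sqrt n,-n,0)$ has $k=x^2+y$, so $K_0=1$. When $s\ne0$, a noise path that rapidly raises $x$ or $y$ to a large value makes (12) small. Thus $K<1/2$ has positive probability, uniformly over the compact set $D_R$. The last claim follows. ∎

For $s_2=0$, the process $x$ is the Riccati diffusion of the stochastic Airy operator, run towards the spectral edge (Ramírez et al. 2011). Gonzalez and Holcomb (2020) used tridiagonal matrices to show that the eigenvalues of this operator have gamma distributed derivatives with respect to the position of the boundary. The law in Theorem 2 is the size-biased version of theirs. We give a direct proof using the double commutation transformation (see Gesztesy and Teschl 1996). Matsumoto and Yor (2001) used the same transformation for geometric Brownian motion.

*Proof of Theorem 2.* Start from $(x_0,-n,0)$. Put $J(t)=\int_0^t\psi^2$ and $J_*=J(t_*)$. For $c>0$, define
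$$
\varrho=\frac{c\psi^2}{1+cJ},\qquad \tilde x=x+\varrho .
$$
The path $\tilde x$ starts at $x_0+c$ and blows up at $t_*$. Its functionals are
$$
\tilde\psi=\frac{\psi}{1+cJ},\qquad \tilde J=\frac{J}{1+cJ},\qquad \tilde K=K+c\mathcal J,\quad\text{where }\mathcal J=J_*K .
$$
Both $\mathcal J$ and $\omega=x_0-K/\mathcal J$ are unchanged by the transformation. It is inverted by $\varrho=c\tilde\psi^2/(1-c\tilde J)$, and its image consists of the paths with $c\tilde J_*<1$.

Since $\dot\varrho=-2x\varrho-\varrho^2=x^2-\tilde x^2$, we have
$$
d\tilde x=(\tilde x^2+y+2\dot\varrho)\,dt+s_1dW_1 .
$$
The Girsanov density that removes the extra drift is $\mathcal E$, where
$$
\ln\mathcal E=-\nu\int(s_1\dot\varrho\,dW_1+\dot\varrho^2dt).
$$
This is an exact differential. Indeed, let $\Pi(x,y)=x^3/3+xy$ and $\Xi=\Pi(\tilde x,y)-\Pi(x,y)$. Itô's formula gives
$$
d\Xi=-s_1\dot\varrho\,dW_1-\dot\varrho^2dt+(1+s_1^2)\varrho\,dt .
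$$
As $t\uparrow t_*$, we have $\Xi\to1/K-1/\tilde K$ and $\int\varrho\,dt\to\ln(\tilde K/K)$. Therefore
$$
\mathcal E(t_*)=e^{-\nu\Xi(0)}\,\frac{\pi(\tilde K)}{\pi(K)},\qquad \pi(K):=K^{-\nu-2}e^{-\nu/K}.
$$

Apply Girsanov's theorem with the extra drift stopped when $\int\dot\varrho^2$ reaches a level $l$, and restrict to paths that blow up before then. In terms of $\tilde x$, the integral $\int_0^{t_*}\dot\varrho^2$ is finite exactly when $c\tilde J_*<1$. Letting $l\to\infty$ gives, for every path functional $\varphi\ge0$,
$$
\mathbb E_{x_0}[\mathcal E(t_*)\varphi(\tilde x)]=\mathbb E_{x_0+c}[\varphi(x);\,K>c\mathcal J].
$$

Multiply this identity by $e^{\nu\Pi(x_0+c,-n)}$ and integrate over $x_0\in\mathbb R$. It then says that the measure
$$
\pi(K)^{-1}\int e^{\nu\Pi(x_0,-n)}\,\mathbb P_{x_0}\,dx_0
$$
is carried by the transformation to its own restriction to $\{K>c\mathcal J\}$. Its image in the coordinates $(\omega,\mathcal J,K)\in\mathbb R\times(0,\infty)^2$ is locally finite, and there the transformation translates $K$ by $c\mathcal J$. Since $c>0$ is arbitrary, this image is a measure in $(\omega,\mathcal J)$ times Lebesgue measure in $K$.

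Now draw $x_0$ from the probability density proportional to $e^{\nu\Pi(x_0,-n)}\mathbf 1_{x_0<0}$. Given $(\omega,\mathcal J)$, the density of $K$ is proportional to $\pi$ on the interval $(0,-\omega\mathcal J)$.

As $n\to\infty$, $x_0+\sqrt n\to0$ in probability, so $K$ converges in law to $K_s>0$. Also $J_*\ge1$ with probability tending to one, since $\psi$ increases while $x<0$. Hence $-\omega\mathcal J=K(1+|x_0|J_*)\to\infty$ in probability, and $K_s$ has density proportional to $\pi$. This is the stated law for $1/K_s$. The integral formula follows from (4) and the definition of $\Lambda$. ∎

## 5 Response of a perturbation to a jump

Fix $\delta>0$ so small that $F_u\le-c$ when $|u-u^*|\le2\delta$ and $|a|\le\delta$. Let $\rho$ be the first time that $x=(u^*-\delta)/\eta$. We say that the jump *ends* at time $\rho+1$.

**Lemma 4.** *Start (8) with $|x-R|\le1$, $|y|\le7R$ and tangent vector $(P_0,Q_0)$. On a likely event, the jump ends by time 2, with $(u,a)$ within $O(\eta^{5/4})$ of the landing point, and*
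$$
Q_{\rm end}=\mathsf b\,Q_0-\mathsf a\,P_0/R^2,\qquad \mathsf a=1+r+o(1),\quad \mathsf b=1+o(1), \tag{13}
$$
*uniformly as $R\to\infty$. The coefficients depend only on the initial $(x,y)$ and the noise. On the same event, for any fixed $c_*>0$, either $|k_{\rm end}|\le c_*\eta^{1/2}$ or $|Q_{\rm end}|\le e^{-c/\eta}|(P_0,Q_0)|$.*

*Proof.* It is likely that on $[0,2]$ the noise terms are bounded by $R^{1/4}$ and vary by at most $\eta^{1/4}$ over windows of length $\eta$. Assume this. Put
$$
\tilde x=x-s_1W_1,\qquad f^0=f(\tilde x,0),\qquad \Theta(t)=\exp\int_0^tf_x\,dt' .
$$

Before time $\rho$ we have $f^0\asymp\tilde x^2$ and $\dot{\tilde x}=f^0\,(1+O(R^{1/4}/\tilde x))$. So $\tilde x$ increases and $\rho=O(1/R)$. Since $f_x(\tilde x,0)=O(\tilde x)$, we also have $\frac d{dt}\ln f^0=f_x(x,y)+O(R^{1/4})$. Consequently,
$$
\Theta=(1+o(1))R^{-2}f^0=(1+o(1))R^{-2}\dot{\tilde x}\qquad(t\le\rho). \tag{14}
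$$

After time $\rho$, the window argument leading to (11), with $m=1/\eta$, gives
$$
|u-u^*|\le\delta e^{-c(t-\rho)/\eta}+C\eta^{5/4}.
$$
Together with $|y|\le8R$, this proves the claim about the position. During this stage $\Theta$ decays at rate at least $c/\eta$. In the time variable $(t-\rho)/\eta$, the path $u$ converges to a solution of $u'=F(u,0)$, and $\Theta/\Theta(\rho)$ converges to $F(u,0)/F(u^*-\delta,0)$.

Use (14) before $\rho$ and dominated convergence afterwards. Since $g_x=\eta G_u$, we obtain
$$
\int_0^{\rho+1}g_x\Theta\,dt=\frac{G(u^*,0)-G(0,0)+o(1)}{R^2}=-\frac{1+r+o(1)}{R^2}.
$$
The same estimates give $\int_t^{\rho+1}|g_x|\Theta\,dt'\le CR^{-2}\Theta(t)$ for all $t$. Substitute $P=\Theta\,(P_0+\int f_yQ/\Theta)$ into the equation for $Q$, and exchange the integrals. This yields
$$
Q(t)=Q_0+P_0\int_0^tg_x\Theta\,dt'+O\big(R^{-2}\sup|Q|\big),
$$
and (13) follows. We also get $|P(\rho)|\le C\eta^{-2}|(P_0,Q_0)|$.

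After time $\rho$ we have $f_x\le-c/\eta$, so the cone $|k|\le c_*\eta^{1/2}$ is forward invariant. Outside this cone, $\dot P/P=f_x+O(\eta^{-1/2})$. A vector that is still outside at time $\rho+1$ has therefore contracted at a rate of order $1/\eta$ for a full unit of time. This proves the alternative. ∎

The two terms in (13) can nearly cancel. Because the exponent involves a logarithm, convergence in law does not control such events, and we need a separate estimate.

**Lemma 5.** *Start (8) with $x=R$, $|y|\le6R$ and any $(P_0,Q_0)\neq0$. It is likely that $|Q_{\rm end}|\ge e^{-2R}|(P_0,Q_0)|$.*

*Proof.* By (13), we may assume that $R^2/(2+2r)\le k(0)\le2R^2$. We show that a short interval of length $\Delta=R^{-20}$ spreads out the slope.

First choose coordinates $Z=(Z_1,Z_2,Z_3)$ as follows.

- If $s_2>0$, take $Z=(y,x,k)$. The drifts of $Z_2$ and $Z_3$ are $x^2+y$ and $2xk+1$, up to $O(\eta R^5)$.
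- If $s_2=0$, take $Z_1=x$, $Z_2=(y-y(0)-t)/(\eta G_u(0,0))$ and $Z_3=\ln k-2Z_2$. By (9), the drifts of $Z_2$ and $Z_3$ are $Z_1$ and $e^{-Z_3-2Z_2}$, up to $O(\eta R^5)$.

In both cases the noise is additive, $Z_1$ is driven by a Brownian motion $W$ with coefficient $s_0>0$, and $(Z_1,Z_2)$ determines $(x,y)$. Let $b(t,Z)$ be the drift. Within unit distance of the initial point, $b$ and its first two derivatives are $O(R^3)$, and $\partial_1b_3=O(\eta R^5)$. At the initial point, $\beta_1=\partial_1b_2$ and $\beta_2=\partial_2b_3$ both have modulus at least $cR^{-2}$.

Let $e_1,e_2,e_3$ be an orthonormal basis of the polynomials of degree at most two on $[0,1]$. On $[0,\Delta]$ write
$$
W(t)=W^\perp(t)+\sqrt\Delta\sum_{j=1}^3\theta_j\int_0^{t/\Delta}e_j ,
$$
where $\theta$ is a standard Gaussian vector independent of $W^\perp$. Condition on $W^\perp$ and on the other Brownian motion. It is likely that both are bounded by $R\sqrt\Delta$. Then, for all $|\theta|\le R$, the path $Z$ moves by $O(R^{-9})$.

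Differentiate the equation for $Z$ with respect to $\theta$. Rescale time by $\Delta$, and rescale the components by
$$
\mathsf D=s_0\,\mathrm{diag}\big(\Delta^{1/2},\ \beta_1\Delta^{3/2},\ \beta_1\beta_2\Delta^{5/2}\big).
$$
The resulting linear system has forcing $e_j$ in its first component. Its $(2,1)$ and $(3,2)$ coefficients are $1+o(1)$. Its $(3,1)$ coefficient is $O(\eta R^{29})=o(1)$, and the others are $O(\Delta R^3)$. Hence, uniformly on $|\theta|\le R$,
$$
\partial_\theta Z(\Delta)=\mathsf D\,(\mathsf M+o(1)),\qquad \mathsf M_{ij}=\int_0^1\frac{(1-t)^{i-1}}{(i-1)!}\,e_j(t)\,dt .
$$
The constant matrix $\mathsf M$ is invertible. So $\theta\mapsto Z(\Delta)$ is injective on this ball. Restricted to a likely event, $Z(\Delta)$ therefore has density at most $R^Cs_0^{-3}$.

Apply Lemma 4 from time $\Delta$, so that $Q_{\rm end}=Q(\Delta)(\mathsf b-\mathsf ak(\Delta)/R^2)$. Given the later noise, $\mathsf a$ and $\mathsf b$ are functions of $(Z_1,Z_2)(\Delta)$. By Fubini's theorem, the set where $\mathsf a\ne0$ and $|k-R^2\mathsf b/\mathsf a|\le e^{-R}$ has volume $O(e^{-R})$ in the unit ball about $Z(0)$. It is likely that $Z(\Delta)$ avoids this set. Since $|Q(\Delta)|\ge cR^{-2}|(P_0,Q_0)|$, the result follows. ∎

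## 6 Lyapunov exponent of the synchronous state

We return to the variables of (2). Let $\Sigma_i$ be the closed disc of radius $\eta^{9/8}$ about the landing point that leads to fold $i$, and put $\Sigma=\Sigma_1\cup\Sigma_2$. Define
$$
\mathcal C=\{|p|\le\eta^{-1/2}|q|\},\qquad \|\xi\|=\max(\eta^{1/2}|p|,|q|).
$$
At either fold, $\mathcal C$ takes the form $|k|\le c_*\eta^{1/2}$. By (H3),
$$
\Big|\frac d{dt}\ln\|\xi\|\Big|\le C\varepsilon^{-2}(1+|z|^2). \tag{15}
$$

For a path starting in $\Sigma_i$, let $S$ be the time at which the next jump ends. We cap $S$ at a large fixed time and at the exit time from a large fixed disc. Call the passage *successful* if $z_S\in\Sigma_{3-i}$ and $\xi_S\in\mathcal C$.

**Proposition 6.** *Uniformly over $z_0\in\Sigma_i$ and $\xi_0\ne0$, the passage fails with probability $O(\varepsilon^\infty)$, and $\mathbb ES\to T_i$. If also $\xi_0\in\mathcal C$, then uniformly*
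$$
\mathbb E\ln\frac{\|\xi_S\|}{\|\xi_0\|}\to\ell_i:=\ln\frac{v_i}{w_{3-i}}+\mathbb E\ln\big|(1+r_i)K_{s^{(i)}}-1\big| ,
$$
*and $\ell_i$ is finite.*

*Proof.* For the first two claims, apply Lemmas 1, 2, 4 and 5 with $R=\eta^{-1/30}$. Lemma 5 excludes the second alternative in Lemma 4.

Now let $\xi_0\in\mathcal C$ and $X=\ln(\|\xi_S\|/\|\xi_0\|)$. On a successful passage, $X=\ln|q_S/q_0|$. The same four lemmas show that $|X|\le CR^2$ is likely for every admissible $R$. Also $|X|\le C\varepsilon^{-2}$ always, by (15). Therefore $\mathbb EX^2$ is bounded uniformly in $\varepsilon$. It remains to prove that
$$
q_S/q_0\ \Longrightarrow\ \frac{v_i}{w_{3-i}}\big(1-(1+r_i)K_{s^{(i)}}\big). \tag{16}
$$
Indeed, the moment bound then excludes an atom at zero, and it gives convergence of the means.

Fix a large $R_0$ and $R\ge2R_0$. We discard events of total probability $O(R_0^{-\infty})$. By Lemma 1, the path reaches $D_{R_0}$ with $q$ multiplied by $v_i/w_{3-i}+o(1)$.

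From that point, run (7) with the same noise until its first component reaches $R$. By Lemma 2, (9) and Gronwall's inequality, the true $(x,y,k)$ stays within $o(1)$ of this solution as $\eta\to0$. Meanwhile $Q$ changes by a factor $1+o(1)$.

Lemma 4 then multiplies $Q$ by $\mathsf b-\mathsf ak/R^2$. As $R\to\infty$, $k/R^2$ tends to the quantity (12), uniformly over initial points in $D_{R_0}$. Finally let $R_0\to\infty$. Proposition 3 gives (16). ∎

We must also bound the cost of a failed passage.

**Lemma 7.** *Let $\rho_\Sigma$ be the hitting time of $\Sigma$. Uniformly for small $\varepsilon$,*
$$
\mathbb E_z\int_0^{\rho_\Sigma}(1+|z_t|^2)\,dt\le C(1+|z|^2).
$$

*Proof.* Call a point *good* if it has a neighborhood from which $\Sigma$ is reached within a bounded time, with probability bounded below, for all small $\varepsilon$. The good points form an open set, and the bounds are uniform on its compact subsets. We show that every point is good.

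*Basins of the stable branches.* Suppose that the flow $u'=F(u,a)$, with $a$ frozen, carries the point to a stable branch away from its fold. The window argument in Lemma 4 brings the path within $O(\eta^{5/4})$ of that branch. Lemmas 1, 2 and 4 then lead to $\Sigma$.

*Folds.* In the local coordinates $(u,a)$ of Section 3, take a small box $|u|\le\delta$, $|a|\le\delta^3$. Since $G\ge1/2$ there, a path starting near the center leaves the box in bounded time with probability tending to one. It leaves through $a=-\delta^3$ with vanishing probability. The same holds for the side $u=-\delta$, where the drift points inward and has size of order $1/\varepsilon$. The other two sides are good by the previous case. So the folds are good, as are the points that the frozen flow carries to them.

*The middle branch.* In the original coordinates, take a box of half-widths $\delta$ in $u$ and $\delta^2$ in $a$ about an interior point of this branch. For small $\delta$ we have $F_u\ge c$ and $F_a\le-c$ in the box, and its two sides of constant $u$ are good.

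Choose $j$ with $\sigma_j>0$. Compare the solution with the one driven by $W_j+\varepsilon^{-1/2}\min(t,\varepsilon)$, which is a shift of Cameron–Martin norm one. Suppose that both remain in the box. At time $\varepsilon$ their difference $(p,q)$ satisfies $|p|\ge c\varepsilon^{5/6}$ and $-C\le q/p\le\varepsilon^{1/2}$. Afterwards, in the time $t/\varepsilon$,
$$
p'=b_1p-b_2q,\qquad q'=O(\varepsilon)(|p|+|q|),\qquad b_1,b_2\asymp1 .
$$
These equations preserve the stated interval for $q/p$, and on that interval $p'/p\ge c$. Thus one of the two solutions leaves the box by time $C\varepsilon\ln(1/\varepsilon)$.

Let $\pi_0$ be the probability that the original solution has left by then. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $1\le\pi_0+(e\pi_0)^{1/2}$, so $\pi_0\ge c$. An exit in the $a$ direction within this time has vanishing probability. Hence the point is good.

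These cases exhaust the plane. By (6), a fixed large disc is reached in mean time at most $V(z)$. From that disc, each attempt of bounded length reaches $\Sigma$ with probability at least $c$, and the mean return time after an attempt is bounded. So $\mathbb E_z\rho_\Sigma\le C(1+|z|^2)$. One more application of (6) gives the integral bound. ∎

*Proof of Theorem 1.* Draw $z_0$ from the stationary law, and draw $\xi_0$ independently and uniformly from the unit circle. For any nonzero $2\times2$ matrix $\Phi$, the circular average of $\ln|\Phi\xi_0|$ differs from $\ln\|\Phi\|$ by a bounded amount. Therefore $t^{-1}\mathbb E\ln\|\xi_t\|\to\lambda_\varepsilon$.

Let $S_0=\rho_\Sigma$. Obtain $S_{n+1}$ from $S_n$ by making one passage and then, if necessary, waiting for the next visit to $\Sigma$. Set
$$
\chi_n=\ln\frac{\|\xi_{S_{n+1}}\|}{\|\xi_{S_n}\|}-\Lambda(S_{n+1}-S_n).
$$
By (15) and Lemma 7, the conditional mean of $|\chi_n|$ given the past is always $O(\varepsilon^{-2})$. If $z_{S_n}\in\Sigma_i$ and $\xi_{S_n}\in\mathcal C$, Proposition 6 shows that the conditional mean of $\chi_n$ is $\ell_i-\Lambda T_i+o(1)$. The waiting period contributes only $O(\varepsilon^\infty)$ to this mean. By the definition of $\Lambda$,
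$$
(\ell_1-\Lambda T_1)+(\ell_2-\Lambda T_2)=0 .
$$

Let $n(t)$ be the first index with $S_{n(t)}\ge t$. Each $\min(S_{n+1}-S_n,1)$ has conditional mean at least $c$, so $\mathbb En(t)\le C(t+1)$. The expected number of failures among these steps is then $O(\varepsilon^\infty)(t+1)$.

The number of steps that begin outside $\mathcal C$ is at most one plus the number of failures. The same bound holds for the difference between the numbers of steps beginning in $\Sigma_1$ and in $\Sigma_2$. Summing conditional means gives
$$
\Big|\mathbb E\sum_{n<n(t)}\chi_n\Big|\le o(1)\,t+C_\varepsilon ,
$$
where $o(1)$ tends to zero with $\varepsilon$, independently of $t$.

The intervals $[0,S_0]$ and $[t,S_{n(t)}]$ contribute at most $C_\varepsilon$ in mean, by stationarity, (15) and Lemma 7. Divide by $t$ and let $t\to\infty$. This gives $\lambda_\varepsilon=\Lambda+o(1)$. ∎

## 7 Entrainment and its loss in two uncoupled populations

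We first study the contribution of a single jump. Call $s$ *pure* if exactly one of $s_1,s_2$ is nonzero.

**Theorem 3.** *Let $r>0$.*

*(a) If $r\ge4$, then $L(r,s)<0$ for every $s\ne0$.*

*(b) For activity noise alone, $L(r,s)\to-\ln r$ as $s_1\to\infty$. Moreover, $L(r,s)<0$ for all $s_1>0$ if and only if $r\ge1$.*

*(c) For pure noise, $L(r,s)<0$ when $|s|$ is sufficiently small, depending on $r$. Also $\limsup_{|s|\to\infty}L(r,s)\le-\ln r$.*

*(d) There is an absolute constant $C_0$ such that, for pure noise with $|s|\le1$,*
$$
L(r,s)\ge\ln\big((1+1/r)|s|\big)-C_0 .
$$

*Proof.* Put $X=((1+r)K_s-1)/r$. Then $X\ge-1/r$ and $\mathbb EX\le1$.

**(a)** On $[-1/4,\infty)$ we have $\ln|X|\le X-1$, with equality only at $X=1$. By Proposition 3, $X$ is not almost surely 1.

**(b)** Let $Y=1/K_s$. By Theorem 2, $\nu Y$ is gamma distributed with shape $\nu+1$ and rate 1, so its density is at most 1. Hence
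$$
L+\ln r=\mathbb E\ln|\nu Y-(1+r)\nu|-\mathbb E\ln(\nu Y)\to0\qquad(\nu\to0).
$$
This proves the limit and shows that $r\ge1$ is necessary.

Suppose $r\ge1$. The density $p$ of $Y$ satisfies $p'=\nu p\,(1-Y)/Y$. Regard $X$ as a function of $Y=1/K$, and define
$$
\Omega(Y)=\frac{Y}{1-Y}\ln|X|=\frac{\ln|1+(1+1/r)(K-1)|}{K-1}.
$$
Then
$$
\nu L=\int_0^\infty\Omega\,p'\,dY=\int_0^{p(1)}[\Omega(Y_-)-\Omega(Y_+)]\,dp ,
$$
where $Y_-<1<Y_+$ are the two points at which the density takes a given value. They satisfy $Y_-e^{-Y_-}=Y_+e^{-Y_+}$. We show that the integrand is negative.

For $Y<1+r$, $\Omega$ is the slope of a chord of a strictly concave function of $K$. It is therefore strictly increasing in $Y$, which settles the case $Y_+<1+r$.

If $Y_+>1+r\ge2$, put $z=Y_+-1$. Since $r\ge1$, we have $|X(Y_+)|\le(z-1)/(z+1)$, and so
$$
\Omega(Y_+)\ge\frac{z+1}z\ln\frac{z+1}{z-1}\ge\frac{2(z+1)}{z^2}.
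$$
At $Y_-$ we have $X\le2K-1\le K^2$, and so
$$
\Omega(Y_-)\le\frac{2\ln K}{K-1}\le2\sqrt{Y_-}.
$$
In this case $Y_-<1/2$, which gives
$$
Y_-\le(z+1)e^{-z-1/2}<\frac{(z+1)^2}{z^4},
$$
because $z^3e^{-z-1/2}\le27e^{-7/2}<1$. Thus $\Omega(Y_-)<\Omega(Y_+)$ here too.

**(d)** We claim that, uniformly in $\theta\in[0,1]$ and in pure $s$ with $|s|\le1$,
$$
\mathbb P\big(|K_s-\theta|<|s|e^{-2R}\big)=O(R^{-\infty}). \tag{17}
$$
For activity noise this holds because, by Theorem 2, the density of $K_s$ is at most $C/|s|$.

For adaptation noise, start (7) at $(-\sqrt n,-n,0)$ and stop when $x=R$. Lemmas 1 and 2 are uniform for $|s|\le1$. On their likely event $k\ge c/R$, since the passage from $R/2$ to $R$ takes time at least $c/R$, during which $\dot k\ge1$.

After a further time $\Delta=R^{-20}$, (12) expresses $K$ as $\mathsf a'k+\mathsf b'$. The coefficients depend only on $(x,y)$ and the later noise, and $\mathsf b'\ge0$. The computation (14), continued up to blow-up, shows that $\mathsf a'=(1+o(1))R^{-2}$ is likely. If $k>2R^2$ at $x=R$, it follows that $K>3/2$.

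Otherwise the density estimate in Lemma 5 applies. It bounds the density of $Z(\Delta)$ by $R^C|s|^{-3}$, on a likely event on which $Z(\Delta)$ lies within $|s|$ of its noise-free value. The part of that ball where $|K-\theta|<|s|e^{-2R}$ and $\mathsf a'\ge R^{-2}/2$ has volume $O(|s|^3R^2e^{-2R})$. Letting $n\to\infty$ proves (17).

Integrating (17) gives $\mathbb E\ln|K_s-\theta|\ge\ln|s|-C_0$. Take $\theta=1/(1+r)$.

**(c)** For small noise, use the inequality
$$
\ln|X|\le X-1-c\min\big((X-1)^2,1\big)+C_r\mathbf 1_{X<0}.
$$
By (17) with $\theta=1$, the minimum has mean at least $c|s|^2$. It suffices to show that $\mathbb P(X<0)=o(|s|^2)$.

Fix a large $R$. In Lemma 1, the bound (10) is needed only for $|s|W$. So the path reaches $D_R$ except with probability $O(|s|^\infty)$. From $D_R$, the noise-free value of $K$ is close to 1, by Proposition 3. By continuity, $K<1/(1+r)$ then requires $|s|W$ to make an excursion of fixed size in bounded time. This also has probability $O(|s|^\infty)$.

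For large noise, part (b) covers the case $s_2=0$. Let $s_1=0$ and $\mu=s_2^{-6/5}\le1$. Rescaling time by $s_2^{-2/5}$ gives $K_s=\mu\hat K$, where $\hat K$ is defined from (7) with $dy=\mu\,dt+dW_2$. We check that $\hat K$ is tight, uniformly in $\mu$.

In the proof of Lemma 1, take $n=2^jR$ and let a block run from $y=-m^2$ until $y$ leaves $[-2m^2,-m^2/2]$. Except with probability $O(m^{-\infty})$, the block lasts between $cm^2$ and $m^5$, and (10) holds throughout. The estimates for $\zeta$ and $\kappa$ are unchanged. Each block moves towards the fold with probability at least $2/3$, so each level is visited at most three times on average. Arrival in $D_R$ is therefore likely, uniformly in $\mu$.

From $D_R$, the quantity (12) is continuous in the initial point and in $\mu\in[0,1]$. Blow-up also occurs when $\mu=0$, since Brownian motion stays above 1 for arbitrarily long intervals. This proves tightness, so $K_s\to0$ in probability. Since $\mathbb EK_s\le1$,
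$$
L+\ln r\le\mathbb E\ln\big(1+(1+r)K_s\big)\to0 . \qquad ∎
$$

**Theorem 4.** *Consider the population model (1), with (3), $\phi>\alpha$ and the noise scaling of Section 2.*

*(a) If $\Lambda<0$, then for all sufficiently large $\tau$, two populations receiving the same noise satisfy $|z_t-z'_t|\to0$ almost surely, from every pair of initial states.*

*(b) For activity noise alone, $\Lambda<0$ for every $\sigma_1>0$ whenever $r_1,r_2\ge1$. This includes the balanced input $I=(\phi-\alpha)/2$.*

*(c) For either kind of noise alone, $\Lambda<0$ when its rescaled amplitude is sufficiently small or sufficiently large.*

*(d) For either kind of noise alone, there are admissible parameters $\alpha,\gamma,\phi,I$ for which $\Lambda>0$ at an intermediate amplitude. The synchronous state is then linearly unstable for all sufficiently large $\tau$.*

*Proof.* **(a)** Take $\tau$ so large that $\lambda_\varepsilon<0$. The drift has bounded first and second derivatives, so the stable manifold theorem applies (Ruelle 1979; see Flandoli et al. 2017, Section 3.1). It states that, for almost every noise path and stationary initial point, some neighborhood of the point has diameter tending to zero under the flow. By countability, there is a fixed open disc $\mathcal U$ that meets the support of the stationary law and contracts with positive probability.

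We now use a contraction and steering argument of the type in Flandoli et al. (2017). Replace one nonzero noise term by a large positive constant control. Since $\phi>\alpha$, every solution eventually remains in a rectangle where $\alpha u-a+I$ is very negative. There the Jacobian is close to a constant stable matrix, so all solutions converge to one equilibrium.

From this equilibrium a further control leads into $\mathcal U$. If $\sigma_1>0$, then $u$ can follow any smooth path, so every point is accessible. If $\sigma_1=0$, the stationary law is supported in the strip $0\le u\le1$. Controlling $a$ then lets the firing rate term follow any smooth path in $(0,1)$, so every point of the strip can be approached.

Thus any pair can be steered into $\mathcal U\times\mathcal U$. Solutions depend continuously on the noise path and the initial data, so the probability of entrainment is bounded below on compact sets of pairs. By (6), the pair returns to a fixed compact set at arbitrarily large times. Lévy's zero–one law now gives entrainment with probability one.

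**(b), (c)** Along a stable branch $u=U(a)$, the reduced flow satisfies
$$
\frac d{dt}\ln|G|=\phi U'(a)-1<-1 . \tag{18}
$$
Integrating over both branches gives $\ln(r_1r_2)>T$. At the balanced input, the symmetry $(u,a)\mapsto(1-u,\phi-a)$ then gives $r_1=r_2>1$. Both claims follow from Theorem 3.

**(d)** Take $I=\alpha$ and $\phi=(n+2)\alpha$ with $n>1$. As $\gamma\to\infty$, the folds tend to $(1,2\alpha)$ and $(0,\alpha)$. So (3) holds for large $\gamma$, and
$$
r_1\to2/n,\qquad v_2/v_1\to1/n .
$$
The symmetry of the sigmoid gives $A_1=A_2$ and $B_1=B_2$. Choose the amplitude so that $|s^{(2)}|=1$. By (4), $|s^{(1)}|$ equals $(v_2/v_1)^{1/2}$ for activity noise and $(v_2/v_1)^{5/6}$ for adaptation noise. In both cases Theorem 3(d) gives, for large $\gamma$,
$$
T\Lambda\ge\ln\frac{|s^{(1)}|}{r_1}-2C_0\ge\tfrac16\ln n-2C_0-1 .
$$
This is positive when $n$ is large. ∎

## 8 Discussion

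At the noise scales considered here, the stability of the synchronous state is decided at the two switches. Without noise, a displacement of the slow variable advances a switch by the corresponding travel time, and the phase difference is conserved. Noise multiplies this advance by $K$. The jump then multiplies the phase difference by $1+(1+1/r)(K-1)$. This factor can be negative, so two populations can exchange their order, which a smooth phase equation does not allow. When $r$ is small, the jump amplifies the fluctuations of $K$ enough to destabilize synchrony, even though the amplitudes $\sigma_u$ and $\sigma_a$ tend to zero.

The parameters $\alpha=0.5$, $\gamma=15$, $\phi=1$, $I=0.2$ of McCleney and Kilpatrick (2015) give $r_1\approx1.5$ and $r_2\approx2.6$. Activity noise of any fixed rescaled amplitude therefore entrains these populations when $\tau$ is large. The unstable examples of Theorem 4(d) have strong adaptation, and their up states are much shorter than their down states.

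The rate of entrainment by activity noise saturates. By Theorem 3(b), $\Lambda\to-\ln(r_1r_2)/T$ as $\sigma_1\to\infty$, whereas phase reduction predicts a rate proportional to $\sigma_1^2$. For $0<I<\phi-\alpha$, the variation of $U$ along each slow segment vanishes as $\gamma\to\infty$. By (18), the saturated exponent then tends to $-1$, which is $-1/\tau$ in the original time units.

All of these statements take $\tau\to\infty$ first, and we give no rate of convergence. When $\Lambda>0$ we prove linear instability only. We have not found a closed form for the law of $K_s$ under adaptation noise. It would also be of interest to add independent noise to each population, and to determine how the jump multipliers shape the distribution of phase differences.
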